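\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\pagestyle{plain}

\begin{center}
\Large RANK DICKEY-FULLER CHARTS AND THE MINIMAX DELAY\\ FOR DETECTING STATIONARITY
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

\begin{quote}\small
\textsc{Abstract.}
How soon can one detect that a random walk has become stationary, if nothing is known about the law of its increments? Our answer rests on a large deviation theorem for the lag-one autocorrelation of the normal scores of the levels. For any $n$ increments and fixed $r\in(-1,1)$, the fraction of rearrangements for which this statistic is at most $r$ is bounded by $((1+r)/2)^{n/2}e^{o(n)}$. Gaussian random walks attain the exponent, and it is unchanged by minimising over all linear combinations of a fixed number of series.
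We obtain control charts whose false alarm probability up to a horizon $T$ is at most $\alpha$ for all walks with exchangeable increments. Any stationary ergodic regime with continuous marginal and normal scores autocorrelation $\rho$, starting before $T/2$, is detected with probability tending to one within
\[
(2+o(1))\,\frac{\log(T(1-\rho))}{\log(2/(1+\rho))}
\]
steps. If $\rho=\rho_T\in[0,1)$ and $T(1-\rho_T)\to\infty$, this delay is attained uniformly, and is minimax, over the stationary regimes with continuous marginal whose maximal correlation at each lag $j$ is at most $\rho^j$. It cannot be improved even in the Gaussian AR(1) model with known parameters.
For dependent increments having a Brownian approximation with polynomial rate, a chart restricted to large lags keeps the level asymptotically without estimating a nuisance parameter, and keeps the delay for sufficiently slow mean reversion.
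\end{quote}

\section*{Introduction}

Much of time series econometrics depends on whether a series wanders like a random walk or fluctuates around a fixed level. Asked of the linear combinations of several series, this is the question of cointegration, see Engle and Granger (1987). When data arrive sequentially, one wants a signal soon after stationarity has set in, whereas a random walk should cause a signal before the horizon $T$ with probability at most $\alpha$. Steland (2007a) based such control charts on a kernel-weighted version of the statistic of Dickey and Fuller (1979), and derived their limit laws for random walks and local-to-unity alternatives. Charts of KPSS type are treated in Steland (2007b). These limit laws require moment conditions and describe the stopping times on the scale $T$. They leave open how short the delay can be, and how much of it is due to not knowing the distribution of the data. The present article answers both questions to first order.

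For specified models before and after the change, optimal delays are governed by Kullback-Leibler information, see Lorden (1971), Lai (1998), and Pergamenchtchikov and Tartakovsky (2018). Bhattacharyya and Ramdas (2026) attain such delays with distribution-free procedures when both regimes are i.i.d. The increments of a stationary regime are not of this type. Closest to our problem is the work of Dou et al.\ (2026), who monitor the strength of mean reversion of an AR(1) spread with sub-Gaussian innovations under a run length constraint. Their delay is optimal up to a constant factor if the cointegrating vector is known. If it is estimated from a cointegrated historical sample, their bound has the power $5/2$ of the logarithm.

Ranks are a natural way to dispense with distributional assumptions. Unit root tests using ranks of the \emph{increments} are due to Breitung and Gouri\'eroux (1997), Hallin et al.\ (2011), and Zhou et al.\ (2019); the last two papers study local power under regularity conditions on the innovation density. Granger and Hallman (1991) proposed instead to apply the Dickey-Fuller statistic to the ranks of the \emph{levels}. This makes the test invariant under increasing transformations of the series. However, the null distribution now depends on the law of the increments, which may be a lattice law, have a drift, or have no moments.

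We show that, with normal scores, the worst case over all these laws can be determined exactly on the large deviation scale. For $r\in(-1,1)$, the probability that the autocorrelation of the scores of $n$ steps is at most $r$ never exceeds $\exp(-nI(r)+o(n))$, where
\begin{equation}\label{DefI}
I(r)=\frac12\log\frac{2}{1+r},
\end{equation}
and the Gaussian random walk attains this exponent. The function $I$ is known as the rate of the ordinary sample autocorrelation of a Gaussian random walk, see Bercu (2001). Thus normal scores turn a Gaussian rate into a universal bound, in the spirit of Chernoff and Savage (1958). The bound holds conditionally on the unordered increments, and also after a search over all cointegrating vectors in a fixed dimension.

It follows that one control chart, valid for all exchangeable increments, detects each stationary ergodic regime with continuous marginal in $O(\log T)$ steps. Over the regimes with continuous marginal whose maximal correlations decay at least like $\rho^j$, it attains the minimax delay $(1+o(1))\log(T(1-\rho))/I(\rho)$, provided $T(1-\rho)\to\infty$. In this minimax sense, ignorance of the two distributions, of $\rho$, and of the cointegrating vector costs nothing to first order. All optimality statements are asymptotic, and we do not examine their accuracy in small samples. For serially dependent increments the level is only asymptotic and small lags must be omitted.

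The proof combines two arguments. The first is an information inequality obtained by monotone transport. Its basic step is familiar from Talagrand (1996), Rioul (2017), and Bai et al.\ (2023); different entropy inequalities for sums of dependent variables are given by Johnson (2004) and Madiman et al.\ (2025). The second argument deals with the fact that ranks depend on the future of the path. We show that coarse ranks of a random walk can be predicted with few errors, and then enumerate the sets of errors, a device used in online learning by Ben-David et al.\ (2009).

Section~\ref{SecModel} introduces the models, the statistic and the charts. Section~\ref{SecNull} proves the large deviation theorem and the results on false alarms. Matching upper and lower bounds for the delay are given in Section~\ref{SecAlt}.

\section{Model, assumptions, and rank Dickey-Fuller statistics and control charts}
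\label{SecModel}

\subsection{Time series model}

We observe $Y_0,Y_1,\dots,Y_T\in\R^p$, where $p\ge1$ is fixed. A set $\calB$ of candidate vectors is given, which is either a nonempty finite subset of $\R^p\setminus\{0\}$ or all of $\R^p\setminus\{0\}$. The univariate problem is $p=1$, $\calB=\{1\}$. We consider two null hypotheses.
\begin{itemize}
\item[(N1)] The increments $\Delta Y_t=Y_t-Y_{t-1}$, $1\le t\le T$, are exchangeable.
\item[(N2)] On a suitable probability space there is a centred Brownian motion $B$ with nonsingular covariance matrix such that $\max_{t\le T}|Y_t-B(t)|=O_P(T^\lambda)$ for some $\lambda\in[0,1/2)$.
\end{itemize}

\begin{remark}\label{RemNull}
Assumption (N1) contains every random walk with i.i.d.\ increments. By Kuelbs and Philipp (1980, Th.~4), (N2) holds for some $\lambda<1/2$ if the increments are stationary and centred, with finite third moments, nonsingular long-run covariance matrix, and strong mixing coefficients of order $O(j^{-a})$ for some $a>3$. In particular, it holds for random walks whose increments satisfy conditions (E1) and (E2) of Steland (2007a).
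\end{remark}

Under the alternative there are a change-point $q\le T/2$, a vector $\beta\in\calB$, and a random level $\mu$ such that
\begin{equation}\label{Change}
\beta'Y_t=\mu+Z_{t-q},\qquad t\ge q,
\end{equation}
where $Z=(Z_t)_{t\ge0}$ is strictly stationary with a continuous marginal distribution function $F$. Nothing is assumed about the observations before $q$, the other linear combinations, or their dependence on $\mu$ and $Z$. The level is unknown, so a walk may become stationary around the place it has reached. This differs from the change-point model of Steland (2007a), in which the series decays towards its origin after the change. We do not study that transient.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The variables $G_t=\Phi^{-1}(F(Z_t))$ are standard normal, and $\rho(Z)=E\,G_0G_1$ is the \emph{normal scores autocorrelation}. For $\rho\in[0,1)$, let $\calS(\rho)$ consist of those $Z$ as above for which every square integrable function of $(Z_t)_{t\le i}$ has correlation at most $\rho^j$ with every square integrable function of $(Z_t)_{t\ge i+j}$, for all $i\ge0$, $j\ge1$. We use either of the following assumptions.
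\begin{itemize}
\item[(A1)] $Z$ is ergodic, its law does not depend on $T$, and $\rho=\rho(Z)$.
\item[(A2)] $Z\in\calS(\rho)$, where $\rho=\rho_T\in[0,1)$ and $T(1-\rho_T)\to\infty$.
\end{itemize}
Under (A1) we have $|\rho|<1$, since otherwise $|G_0|$ would be a nonconstant invariant variable.

\begin{example}
A stationary Markov chain with continuous marginal belongs to $\calS(\rho)$ if its transition operator has norm at most $\rho$ on the centred square integrable functions. It may be nonlinear and need not have moments. The Gaussian AR(1) process with coefficient $\rho\ge0$ is a member, and has $\rho(Z)=\rho$. Assumption (A2) covers fixed $\rho$ as well as $\rho_T=1-a_T/T$ with $a_T\to\infty$ arbitrarily slowly.
\end{example}

\subsection{Rank Dickey-Fuller statistics}

For real numbers $x_0,\dots,x_n$, let $R_t\in\{1,\dots,n+1\}$ be the rank of $x_t$. Among tied values the earlier one gets the smaller rank. Put
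\[
g_t=\Phi^{-1}\Bigl(\frac{R_t}{n+2}\Bigr),\qquad
r_n(x)=\sum_{t=1}^n g_{t-1}g_t\Big/\sum_{t=0}^n g_t^2 .
\]
Up to one term in the denominator, $n(r_n-1)$ is the Dickey-Fuller statistic of the scores. For $y_0,\dots,y_n\in\R^p$ we define
\[
r_n^*(y)=\min_{\beta\in\calB}r_n(\beta'y_0,\dots,\beta'y_n).
\]
This statistic depends only on the increments of $y$ and takes finitely many values. Its level sets are semialgebraic, by the Tarski-Seidenberg theorem.

For $e=(e_1,\dots,e_n)\in(\R^p)^n$ and a permutation $\sigma$ of $\{1,\dots,n\}$, let $y^\sigma$ be the path $y_t^\sigma=e_{\sigma(1)}+\dots+e_{\sigma(t)}$, $0\le t\le n$. The permutation distribution function of the statistic and its upper envelope are
\[
F_n(r;e)=\frac1{n!}\,\#\{\sigma:r_n^*(y^\sigma)\le r\},\qquad
\overline F_n(r)=\max_e F_n(r;e).
\]

\subsection{Control charts with estimated and with fixed control limits}

Slow mean reversion is best seen in a thinned series, so we scan several lags. Fix $\alpha\in(0,1)$, a minimal lag $k_0=k_0(T)\ge1$, and margins $\delta_n\ge0$ with $\delta_n\to0$. For each power of two $k\in[k_0,T]$ put
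\[
j_k=1+\lfloor\log_2(T/k)\rfloor,\qquad \alpha_k=\frac{\alpha k}{2Tj_k^4}.
\]
A \emph{window} is a triple $w=(t,k,n)$, where $t\le T$ is a multiple of $k$ and $1\le n\le\min(t/k,j_k^2)$. It contains the observations $Y_{t-nk},Y_{t-(n-1)k},\dots,Y_t$. Let $e(w)$ be their increments and $r(w)$ their value of $r_n^*$. The two charts are
\begin{align*}
\wh S_T&=\inf\{t:F_n(r(w)+\delta_n;e(w))\le\alpha_k\text{ for some window }w=(t,k,n)\},\\
S_T&=\inf\{t:\overline F_n(r(w)+\delta_n)\le\alpha_k\text{ for some window }w=(t,k,n)\},
\end{align*}
with $\inf\emptyset=\infty$. The first takes its control limits from the permutation distribution in the current window. The second has deterministic limits, for which we have no closed formula. Since $\wh S_T\le S_T$, it suffices to bound false alarms for $\wh S_T$ and delays for $S_T$. Under (N1) one may take $k_0=1$ and $\delta_n=0$.

\section{Asymptotic results for random walks}
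\label{SecNull}

\subsection{Rank Dickey-Fuller statistics}

Let $P_\nu$ be the law of the random walk with i.i.d.\ increments of distribution $\nu$ on $\R^p$, and let $\nu_0$ be the standard normal distribution. Our main result says that $\nu_0$ is least favourable on the exponential scale.

\begin{theorem}\label{ThLD}
For every $r\in(-1,1)$,
\[
\lim_{n\to\infty}\frac1n\log\overline F_n(r)
=\lim_{n\to\infty}\frac1n\log\sup_\nu P_\nu(r_n^*\le r)
=\lim_{n\to\infty}\frac1n\log P_{\nu_0}(r_n^*\le r)=-I(r).
\]
\end{theorem}

\begin{remark}
The least squares coefficient obeys no such bound. For $e=(1,-1,0,\dots,0)$, a fraction $1/n$ of the rearrangements places $-1$ immediately after $1$, and these paths have least squares coefficient $0$.
\end{remark}

The upper bound needs four lemmas. The first two show that a path with small autocorrelation must make its increments depend on its level. The next two show that such dependence is improbable. We write $\MI(\cdot\,;\cdot)$ for mutual information and put $I(-1)=\infty$, $I(1)=0$.

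\begin{lemma}\label{LemTransport}
Let $U$ be standard normal and independent of a real random variable $W$. Suppose that $G=h(U,W)$ and $\wt G=\wt h(U,W)$ are standard normal, where $h$ and $\wt h$ are measurable and nondecreasing in the first argument. Then
\[
\max\{\MI(G;W),\MI(\wt G;W)\}\ge I(E\,G\wt G).
\]
\end{lemma}

\begin{proof}
Let $h'$ be the almost everywhere derivative in the first argument. Since $u\varphi(u)=-\varphi'(u)$, integration by parts gives, for almost every $w$,
\[
E\,Uh(U,w)=\int\varphi(u)\,h(du,w)\ge E\,h'(U,w)\ge0 .
\]
Suppose $\MI(G;W)<\infty$. Then $G$ has a conditional density $f_w\varphi$ given $W=w$, and its conditional distribution function at $h(u,w)$ equals $\Phi(u)$. Differentiation yields $\varphi(u)=f_w(h)\varphi(h)h'$ for almost every $u$. Hence
\[
E\log h'(U,W)=\tfrac12E(G^2-U^2)-E\log f_W(G)=-\MI(G;W).
\]
By Jensen's inequality, $E\,UG\ge e^{-\MI(G;W)}$. This also holds if the information is infinite, and likewise for $\wt G$. Therefore
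\[
e^{-\MI(G;W)}+e^{-\MI(\wt G;W)}\le E\,U(G+\wt G)\le(2+2E\,G\wt G)^{1/2},
\]
and the assertion follows from (\ref{DefI}).
\end{proof}

\begin{remark}
Given $\Delta Z_1=Z_1-Z_0$, the scores $G_0$ and $G_1$ of a stationary process are nondecreasing functions of $Z_0$. So the lemma shows that $\Delta Z_1$ carries information at least $I(\rho(Z))$ about one of its two endpoints. Equality holds for Gaussian processes. This explains the form of the rate.
\end{remark}

We need a version for finite paths. Given integers $m$ and $M$, a \emph{cell map} is a function $A(x)=1+\#\{j:z_j\le x\}$ with thresholds $z_1\le\dots\le z_{m-1}$. A \emph{class map} is any nondecreasing function $C:\R\to\{1,\dots,M\}$. For a real path $x_0,\dots,x_n$, let $\MI^-(x;A,C)$ be the mutual information of the empirical distribution of the pairs $(A(x_{t-1}),C(\Delta x_t))$, $1\le t\le n$. Define $\MI^+(x;A,C)$ in the same way with $A(x_t)$ in place of $A(x_{t-1})$.

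\begin{lemma}\label{LemCells}
Let $r\in(-1,1)$ and $u<I(r)$. There are $m$ and $M$ such that, for all large $n$, every path of distinct numbers $x_0,\dots,x_n$ with $r_n(x)\le r$ admits a cell map $A$ and a class map $C$ with
\[
\max\{\MI^-(x;A,C),\MI^+(x;A,C)\}\ge u .
\]
\end{lemma}

\begin{proof}
Put $\kappa(z)=\lceil m\Phi(z)\rceil$. For standard normal $G$, let $b(i)=E(G\mid\kappa(G)=i)$ and $\varepsilon_m=\|G-b(\kappa(G))\|_2$. Since $\varepsilon_m\to0$, we can fix $m$ with $r+4\varepsilon_m<1$ and $I(r+4\varepsilon_m)>u$. Let $M=(m-1)^2+1$.

Given the path, put $a_t=\lceil mR_t/(n+1)\rceil$ and $z_j=\min\{x_t:a_t>j\}$, so that $A(x_t)=a_t$. Define
\[
C(d)=1+\#\{(i,j):z_j-z_i\le d\}.
\]
Two steps of the same class cannot reverse the order of their cells:
\begin{equation}\label{Chain}
C(\Delta x_s)=C(\Delta x_t),\quad a_{s-1}<a_{t-1}\qquad\Longrightarrow\qquad a_s\le a_t .
\end{equation}
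Indeed, if $a_{s-1}<a_{t-1}$ and $a_s>a_t$, there are $i,j$ with $x_{s-1}<z_i\le x_{t-1}$ and $x_t<z_j\le x_s$. Then $\Delta x_t<z_j-z_i<\Delta x_s$, so the classes differ.

The sums $n^{-1}\sum g_t^2$ and $n^{-1}\sum(g_t-b(a_t))^2$ do not depend on the path. They are Riemann sums converging to $1$ and $\varepsilon_m^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{Coarse}
\frac1n\sum_{t=1}^nb(a_{t-1})b(a_t)\le r+2\varepsilon_m+o(1),
\end{equation}
uniformly over the paths under consideration.

Suppose that the assertion fails for arbitrarily large $n$. Along a subsequence, the empirical laws of $(a_{t-1},a_t,C(\Delta x_t))$ converge to the law of a triple $(V,\wt V,W)$. Here $V$ and $\wt V$ are uniform on $\{1,\dots,m\}$, both $\MI(V;W)$ and $\MI(\wt V;W)$ are at most $u$, and $E\,b(V)b(\wt V)\le r+2\varepsilon_m$ by (\ref{Coarse}). By (\ref{Chain}), the conditional law of $(V,\wt V)$ given $W$ is supported on a coordinatewise ordered set. It is therefore the quantile coupling of its marginals.

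Given $(V,W)$, draw $G$ from the standard normal law conditioned on $\kappa(G)=V$. Then $G$ is standard normal and $\MI(G;W)=\MI(V;W)$. Define the law of $(\wt G,W)$ from $\wt V$ in the same way. Now realise both variables as $G=h(U,W)$ and $\wt G=\wt h(U,W)$, using their conditional quantile functions and one standard normal $U$ independent of $W$. Given $W$, the pair $(\kappa(G),\kappa(\wt G))$ is again the quantile coupling, so it has the law of $(V,\wt V)$. Consequently
\[
E\,G\wt G\le E\,b(V)b(\wt V)+2\varepsilon_m\le r+4\varepsilon_m .
\]
Lemma~\ref{LemTransport} gives $u\ge I(r+4\varepsilon_m)$, a contradiction.
\end{proof}

The thresholds in Lemma~\ref{LemCells} depend on the whole path, so $A(x_{t-1})$ is not known at time $t-1$. It will turn out to be hard to guess only if the path keeps closing in on a point from alternating sides. Call times $t_0<\dots<t_J$ a \emph{spiral of length $J$} if $x_{t_j}$ lies strictly between $x_{t_{j-2}}$ and $x_{t_{j-1}}$ for $2\le j\le J$.

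\begin{lemma}\label{LemSpiral}
Let $\theta\in(0,1)$. If $x_0,\dots,x_L$ has exchangeable increments, the probability that it contains a spiral of length at least $\theta L$ is at most
\[
\pi_L=\min\bigl\{1,\;2^{L+1}/\lceil\theta^2L/4\rceil!\bigr\}.
\]
\end{lemma}

\begin{proof}
There are at most $2^{L+1}$ choices of the times. Fix one with $J\ge\theta L$. The gaps $t_j-t_{j-1}$ sum to at most $L$, so at most $\theta L/2$ of them exceed $2/\theta$. Among the others, at least $\theta^2L/4$ have a common value. The corresponding differences $x_{t_j}-x_{t_{j-1}}$ are sums over disjoint intervals of equal length, and hence exchangeable. On a spiral their absolute values decrease strictly. This has probability at most $1/\lceil\theta^2L/4\rceil!$.
\end{proof}

\begin{lemma}\label{LemInfo}
Fix $m$, $M$ and $u>0$. For $e\in(\R^p)^n$ and a uniform random permutation $\sigma$, let $\Omega_e^\pm$ be the event that there are $\beta\in\R^p$, a cell map $A$ and a class map $C$ such that the numbers $x_t=\beta'y_t^\sigma$ are distinct and $\MI^\pm(x;A,C)\ge u$. Then
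\[
\limsup_{n\to\infty}\frac1n\log\sup_eP(\Omega_e^\pm)\le-u .
\]
\end{lemma}

\begin{proof}
The reversed path $x_{n-t}-x_n$ is obtained from $-\beta$ and the reversed permutation. Replacing $A$ by $A(\cdot+x_n)$ and $C(d)$ by $M+1-C(-d)$ turns $\MI^+$ into $\MI^-$. It therefore suffices to treat $\Omega_e^-$.

Fix $\theta\in(0,1/6)$. Since $L^{-1}\log\pi_L\to-\infty$, we can fix an integer $L\ge2/\theta$ with
\begin{equation}\label{ChoiceL}
L^{-1}(\log2+\theta\log\pi_L)<-u .
\end{equation}

\emph{Step 1: Reduction to polynomially many vectors $\beta$.}
Consider the sums of at most $L$ of the $e_i$, together with the differences $e_i-e_j$. These are at most $K=(n+1)^L+n^2$ vectors $v$. Call two vectors $\beta$ equivalent if they give the same sign to each $\beta'v$. An arrangement of $K$ hyperplanes in $\R^p$ has at most $(2K+1)^p$ faces, so the number of equivalence classes is polynomial in $n$. The equivalence class of $\beta$ determines the order of the numbers $\beta'e_i$. Together with $\sigma(1),\dots,\sigma(t)$, it also determines the order of $x_s$ and $x_t$ whenever $0<t-s\le L$.

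\emph{Step 2: Few blocks contain long spirals.}
Let $N=\lfloor n/L\rfloor$. Call block $i\le N$ \emph{bad} if $x_{(i-1)L},\dots,x_{iL}$ contains a spiral of length at least $\theta L$. This depends on $\beta$ only through its equivalence class. Given which indices $\sigma$ assigns to each block, the blocks are ordered independently and uniformly. By Lemma~\ref{LemSpiral}, for a fixed equivalence class,
\[
P(\text{more than }\theta N\text{ blocks are bad})\le2^N\pi_L^{\theta N}.
\]
By (\ref{ChoiceL}) and Step~1, outside an event of probability at most $e^{-nu}$ for large $n$, no $\beta$ has more than $\theta N$ bad blocks.

\emph{Step 3: Guessing the cells.}
Suppose that the $x_t$ are distinct and at most $\theta N$ blocks are bad. Fix any threshold $z$ and let $\ell_t=\mathbf 1(x_t\ge z)$. We guess the labels $\ell_t$ successively, separately in each set of times $\{(i-1)L,\dots,iL-1\}$.

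If an earlier time $s$ in that set has $x_s<x_t$ and $\ell_s=1$, guess $1$. Otherwise, if an earlier time $s$ in the set has $x_s>x_t$ and $\ell_s=0$, guess $0$. Such guesses are correct. In the remaining case call $t$ \emph{open}, and guess the label of the preceding open time in the set, or $0$ if there is none. At the times $NL\le t<n$, guess $0$.

Let $t_0<\dots<t_J$ be the times of the wrong guesses in one set. They are open, and their labels alternate. At an open time the path lies above all earlier points of the set with label $0$ and below all those with label $1$. Hence $t_0,\dots,t_J$ is a spiral. The total number of wrong guesses is thus at most
\[
N(\theta L+1)+\theta NL+L\le3\theta n
\]
for large $n$.

Conversely, fix an equivalence class and sets $E_1,\dots,E_{m-1}\subset\{0,\dots,n-1\}$. For every $\sigma$, generate labels $\ell_t^{(j)}$ recursively by running the above rule and reversing its guess exactly at the times in $E_j$. By Step~1, the number $a_t=1+\sum_j\ell_t^{(j)}$ is a function of $\sigma(1),\dots,\sigma(t)$. If the $E_j$ are the true sets of wrong guesses for the thresholds of a cell map $A$, then $a_t=A(x_t)$. The number of families $(E_j)$ with all $|E_j|\le3\theta n$ is at most $\exp(nm\,h_2(3\theta))$, where $h_2$ is the binary entropy function.

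Finally, within an equivalence class, the map $\chi(i)=C(\beta'e_i)$ is determined by the counts $n_c=\#\chi^{-1}(c)$. So there are at most $(n+1)^M$ such maps.

\emph{Step 4: The probability for a fixed description.}
Fix an equivalence class, the sets $E_j$, and $\chi$. Put $c_t=\chi(\sigma(t))$ and $p_t(c)=P(c_t=c\mid\sigma(1),\dots,\sigma(t-1))$. Let $Q$ be a possible empirical distribution of the pairs $(a_{t-1},c_t)$, with conditional distributions $Q(c\mid a)$ and mutual information $\MI_Q$. Since $a_{t-1}$ is a function of $\sigma(1),\dots,\sigma(t-1)$, successive conditioning shows that
\[
\Xi=\prod_{t=1}^n\frac{Q(c_t\mid a_{t-1})}{p_t(c_t)}
\]
has expectation at most $1$. The product of the denominators equals $\prod_cn_c!/n!$. By the standard bound for multinomial coefficients, this is at most $(n+1)^Me^{-n\Ent_Q(c)}$, where $\Ent$ denotes entropy. If the empirical distribution is $Q$, the product of the numerators equals $e^{-n\Ent_Q(c\mid a)}$, so that $\Xi\ge(n+1)^{-M}e^{n\MI_Q}$. By Markov's inequality, $Q$ occurs with probability at most $(n+1)^Me^{-n\MI_Q}$.

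There are at most $(n+1)^{mM}$ distributions $Q$. Summing over those with $\MI_Q\ge u$ and over all descriptions, and adding the exceptional event of Step~2, we get
\[
\limsup_{n\to\infty}\frac1n\log\sup_eP(\Omega_e^-)\le-u+m\,h_2(3\theta).
\]
Now let $\theta\to0$.
\end{proof}

The next two lemmas give the lower bound and will be used again in Section~\ref{SecAlt}.

\begin{lemma}\label{LemLLN}
Let $Z$ be stationary with continuous marginal. If $Z$ is ergodic, then $r_n(Z_0,\dots,Z_n)-\rho(Z)\to0$ in probability. For fixed $s<1$, the same convergence holds uniformly over $Z\in\calS(s)$.
\end{lemma}

\begin{proof}
The averages of $G_t^2$, $G_{t-1}G_t$ and $\mathbf 1(G_t\le z)$ converge in probability to their expectations. In the first case this is the ergodic theorem. In the second case their variances are $O(1/n)$ uniformly, because terms at distance $j\ge1$ have correlation at most $s^{j-1}$. Thus the empirical law of $G_0,\dots,G_n$ converges to $N(0,1)$ in the quadratic Wasserstein distance, in probability. So does the empirical law of the scores $g_t$. Since $(g_t)$ and $(G_t)$ are similarly ordered, $(n+1)^{-1}\sum(g_t-G_t)^2$ is the squared Wasserstein distance of these two laws, and tends to $0$. The Cauchy-Schwarz inequality completes the proof.
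\end{proof}

\begin{lemma}\label{LemLR}
Let $|\rho|<1$. Under $Q$, let $Z_0,\dots,Z_n$ be a stationary Gaussian AR(1) series with mean $0$, variance $1$ and coefficient $\rho$. Under $P$, let $Z_0$ be standard normal and the increments be i.i.d.\ $N(0,2(1-\rho))$, independent of $Z_0$. Then $L_n=dQ/dP$ satisfies
\[
E_Q\log L_n=nI(\rho),\qquad \Var_Q(\log L_n)\le C\,n\,\frac{1-\rho}{1+\rho},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $Z_t=\rho Z_{t-1}+(1-\rho^2)^{1/2}\xi_t$, where the $\xi_t$ are i.i.d.\ standard normal under $Q$. Then
\begin{align*}
\log L_n&=nI(\rho)+\sum_{t=1}^n\Bigl(\frac{(\Delta Z_t)^2}{4(1-\rho)}-\frac{\xi_t^2}2\Bigr)\\
&=nI(\rho)+\frac{1-\rho}4\sum_{t=1}^n(Z_{t-1}^2-\xi_t^2)-\frac{(1-\rho^2)^{1/2}}2\sum_{t=1}^nZ_{t-1}\xi_t .
\end{align*}
Both sums are centred. Moreover, $\Var_Q\sum Z_{t-1}^2\le4n/(1-\rho^2)$, $\Var_Q\sum\xi_t^2=2n$, and $\Var_Q\sum Z_{t-1}\xi_t=n$.
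\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThLD}]
Conditioning on the unordered increments gives
\[
P_{\nu_0}(r_n^*\le r)\le\sup_\nu P_\nu(r_n^*\le r)\le\overline F_n(r).
\]
To bound the right side, we first remove ties. Replace $e_i$ by $(e_i,1)\in\R^{p+1}$. For small $\varepsilon>0$, the numbers $\beta'y_t^\sigma+\varepsilon t$ are distinct and have the ranks that our tie-breaking rule assigns to $\beta'y_t^\sigma$. Let $0<u<I(r)$. By Lemma~\ref{LemCells}, for large $n$ the event $r_n^*(y^\sigma)\le r$ is contained in $\Omega^-\cup\Omega^+$, formed in dimension $p+1$. Lemma~\ref{LemInfo} yields $\limsup n^{-1}\log\overline F_n(r)\le-u$. Let $u\uparrow I(r)$.

For the left side, fix $\beta\in\calB$, $\rho\in(-1,r)$ and $\varepsilon>0$. Ranks are invariant under changes of location and scale. In the notation of Lemma~\ref{LemLR}, therefore,
\[
P_{\nu_0}(r_n^*\le r)\ge P(r_n(Z)\le r)\ge e^{-n(I(\rho)+\varepsilon)}\,Q\bigl(r_n(Z)\le r,\ \log L_n\le n(I(\rho)+\varepsilon)\bigr).
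\]
The last probability tends to $1$ by Lemmas~\ref{LemLLN} and~\ref{LemLR}. Let $\varepsilon\to0$ and $\rho\uparrow r$.
\end{proof}

\begin{remark}
The dimension enters only through the number of equivalence classes in Step~1 of Lemma~\ref{LemInfo}. Hence Theorem~\ref{ThLD} remains true for $p=p_n=o(n/\log n)$.
\end{remark}

\subsection{Rank Dickey-Fuller control charts}

For exchangeable increments the level holds at every sample size.

\begin{theorem}\label{ThLevel}
Under (N1), $P(S_T\le T)\le P(\wh S_T\le T)\le\alpha$ for all $T$, $k_0$ and $(\delta_n)$.
\end{theorem}

\begin{proof}
The vectors in $e(w)$ are exchangeable, so $F_n(r(w);e(w))$ is a permutation $p$-value. It is at most $\alpha_k$ with probability at most $\alpha_k$. There are at most $(T/k)j_k^2$ windows with lag $k$, and the $j_k$ are distinct positive integers. Hence
\begin{equation}\label{Budget}
P(\wh S_T\le T)\le\sum_{w}\alpha_k\le\frac\alpha2\sum_{j\ge1}j^{-2}<\alpha . \qedhere
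\end{equation}
\end{proof}

\begin{remark}
If $p=1$, the chart $S_T$ depends only on ranks. Its level therefore holds for every strictly increasing transformation of a random walk, so one need not decide between levels and logarithms. Further, adjoining $t$ as a coordinate of $Y_t$ preserves (N1). With $\calB$ unrestricted, stationarity around an unknown linear trend is then a case of (\ref{Change}).
\end{remark}

For dependent increments we omit the small lags. No long-run variance has to be estimated.

\begin{theorem}\label{ThDep}
Assume (N2). Suppose that $\sqrt n\,\delta_n\to\infty$, and that $k_0\ge T^\gamma$ for large $T$ and some $\gamma\in(2\lambda,1)$. Then
\[
\limsup_{T\to\infty}P(S_T\le T)\le\limsup_{T\to\infty}P(\wh S_T\le T)\le\alpha .
\]
\end{theorem}

\begin{proof}
We may normalise the vectors $\beta$ to length one. Choose $\lambda'\in(\lambda,\gamma/2)$. We work on the event $\max_{t\le T}|Y_t-B(t)|\le T^{\lambda'}$, whose probability tends to $1$. A tilde marks quantities computed from $B$ instead of $Y$. In every window and for every $\sigma$,
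\[
\max_t|y_t^\sigma-\wt y_t^\sigma|\le D:=2T^{\lambda'}(1+\log_2T)^2 .
\]
Note that $D/\sqrt{k_0}\le T^{-c}$ for some $c>0$ and large $T$.

Call a path $\wt y$ \emph{crowded} if, for some unit vector $\beta$, $J+1$ of the numbers $\beta'\wt y_t$ lie in an interval of length $2D$. We claim that, for a sufficiently large fixed $J$, the path of $B$ in any given window is crowded with probability at most $T^{-6}$ for large $T$.

Fix the $J+1$ times. The successive differences $V_1,\dots,V_J$ of the path at these times are independent Gaussian vectors, and their variance in every direction is at least a constant times $k_0$. Suppose $|\beta'V_i|\le2D$ for all $i$. Among the projections of the $V_i$ onto $\beta^\perp$, choose a basis of their span with maximal volume, indexed by a set $K$ with $|K|\le p-1$. By Cramer's rule, all projections have coordinates in $[-1,1]$ with respect to this basis. Thus every $V_i$ lies within distance $2pD$ of the span of $(V_j)_{j\in K}$. For fixed $K$, conditionally on $(V_j)_{j\in K}$, these events are independent for $i\notin K$, and each has probability $O(T^{-c})$. Summing over $K$ and over the times gives the bound $O((n+1)^{J+1}T^{-c(J-p+1)})$. Since $n\le(1+\log_2T)^2$, the claim follows.

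There are at most $T^2$ windows for large $T$, and each $\wt y^\sigma$ has the law of the unpermuted path. By Markov's inequality, with probability tending to $1$ the following holds in all windows: the unpermuted path of $B$ is not crowded, and at most a fraction $T^{-3}$ of its rearrangements is crowded.

If $\wt y^\sigma$ is not crowded, the ranks of $\beta'y^\sigma$ and $\beta'\wt y^\sigma$ differ by at most $J$, for every $\beta$. Put $s_i=\Phi^{-1}(i/(n+2))$. Since $\varphi(\Phi^{-1}(v))$ is at least a constant times $\min(v,1-v)$, we have $s_{i+1}-s_i=O(1/\min(i,n+1-i))$. Hence
\[
\sum_t(g_t-\wt g_t)^2\le2J^2\sum_{i=1}^n(s_{i+1}-s_i)^2=O(1),
\]
and so $|r_n^*(y^\sigma)-r_n^*(\wt y^\sigma)|=O(n^{-1/2})$. This is at most $\delta_n/2$ for $n\ge n_0$, where $n_0$ does not depend on $T$. Therefore, with probability tending to $1$, all windows with $n\ge n_0$ satisfy
\begin{equation}\label{Compare}
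F_n(r(w)+\delta_n;e(w))\ge F_n(\wt r(w);\wt e(w))-T^{-3}.
\end{equation}

A window with $n<n_0$ can signal only if $\alpha_k\ge1/n_0!$, which forces $k\ge T/n_0!$. The number of such windows is bounded. In each of them, $\wt e(w)/\sqrt k$ has a nonsingular Gaussian law not depending on $T$, and differs from $e(w)/\sqrt k$ by $o_P(1)$. The function $r_n^*$ is scale invariant. It is also locally constant outside a closed null set, because it has finitely many semialgebraic level sets. With probability tending to $1$, therefore, $r_n^*(y^\sigma)=r_n^*(\wt y^\sigma)$ for all $\sigma$, and (\ref{Compare}) holds for these windows too.

The increments of $B$ are exchangeable. As in (\ref{Budget}) we conclude that
\[
P(\wh S_T\le T)\le\sum_w(\alpha_k+T^{-3})+o(1)\le\alpha+o(1). \qedhere
\]
\end{proof}

\section{Asymptotics under stationary and nearly integrated alternatives}
\label{SecAlt}

We now determine the delay. Put
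\[
\Lambda_T=T(1-\rho),\qquad
d_T(\rho)=\frac{\log\Lambda_T}{I(\rho)}=\frac{2\log(T(1-\rho))}{\log(2/(1+\rho))}.
\]
We have $I(\rho)\ge(1-\rho)/4$, and $I(\rho)\sim(1-\rho)/4$ as $\rho\to1$. In particular,
\begin{equation}\label{Short}
d_T(\rho)/T\le4\Lambda_T^{-1}\log\Lambda_T\to0
\end{equation}
under (A1) or (A2). The charts use neither $\rho$ nor $\beta$.

\begin{theorem}\label{ThUpper}
Let $\varepsilon>0$. Assume the change-point model (\ref{Change}) and one of the following conditions:
\begin{itemize}
\item[(i)] (A1) holds and $k_0=1$;
\item[(ii)] (A2) holds, and either $k_0=1$ or $k_0(1-\rho_T)\to0$.
\end{itemize}
Then
\[
P\bigl(\wh S_T\le S_T\le q+(1+\varepsilon)d_T(\rho)\bigr)\to1,\qquad T\to\infty .
\]
The convergence is uniform in $q\le T/2$, in $\beta$, in $\mu$, and in the rest of the series. In case (ii) it is also uniform in $Z\in\calS(\rho_T)$.
\end{theorem}

\begin{proof}
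Consider an arbitrary sequence of admissible models. It suffices to find, in every subsequence, a further one along which the assertion holds. So we may assume $\rho\to\rho_\infty$. Let $c=(1+\varepsilon)^{1/4}$. We first choose a lag $k$ and a number $s\in(-1,1)$ such that
\begin{equation}\label{Lag}
\rho^k\to s,\qquad\lim kI(\rho)\le cI(s),\qquad T/k\asymp\Lambda_T .
\end{equation}
If $\rho_\infty<1$, then $k_0=1$, and we take $k=1$ and $s=\rho_\infty$.

If $\rho_\infty=1$, fix $\vartheta>0$ so small that $\log(1/v)\le4cI(v)$ for $v\in[e^{-\vartheta},1)$. Let $k$ be the power of two with $\vartheta/2<k\log(1/\rho)\le\vartheta$. Then $k_0\le k\le T$ for large $T$. Along a subsequence, $\rho^k\to s\in[e^{-\vartheta},e^{-\vartheta/2}]$ and $kI(\rho)\to\frac14\log(1/s)$. This proves (\ref{Lag}).

Fix $s'\in(s,1)$ with $I(s')>I(s)/c$, and put
\[
n=\lceil c\log\Lambda_T/I(s')\rceil .
\]
By (\ref{Lag}), $n\le j_k^2$ for large $T$, and $\log(1/\alpha_k)\sim\log\Lambda_T$. Theorem~\ref{ThLD} gives
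\[
\overline F_n(s')\le\Lambda_T^{-c+o(1)}\le\alpha_k
\]
for large $T$.

Let $w$ be the window with lag $k$ and $n$ increments that starts at the first multiple of $k$ not smaller than $q$. It ends before $q+(n+1)k$, and
\[
(n+1)k\le(c^2+o(1))\frac{k\log\Lambda_T}{I(s)}\le(c^3+o(1))\,d_T(\rho)\le(1+\varepsilon)d_T(\rho).
\]
By (\ref{Short}) it ends before $T$. In this window, $\beta'Y-\mu$ is a stretch of $Z$ sampled at lag $k$. In case (i) its normal scores autocorrelation is $s$. In case (ii) the sampled process belongs to $\calS(\rho^k)\subset\calS(s')$, and its normal scores autocorrelation is at most $\rho^k\to s$. Since $r(w)$ is a minimum over $\calB$, Lemma~\ref{LemLLN} shows that $r(w)+\delta_n\le s'$ with probability tending to $1$. On this event $w$ produces a signal.
\end{proof}

\begin{remark}
Theorems~\ref{ThDep} and~\ref{ThUpper} can be applied to the same chart. Take $k_0=\lceil T^\gamma\rceil$ and $\delta_n=n^{-1/4}$. Then the level holds asymptotically under (N2) with $\lambda<\gamma/2$, and the delay bound holds under (A2) with $1-\rho_T=o(T^{-\gamma})$. The choice $k_0=\lceil T\exp(-\sqrt{\log T})\rceil$ gives the level for all $\lambda<1/2$ at once, and hence under the conditions of Remark~\ref{RemNull}.
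\end{remark}

For the converse we use a completely specified Gaussian model and the change of measure argument of Lai (1998). Fix $\beta\in\calB$ and write $X_t=\beta'Y_t$. The component of $Y$ orthogonal to $\beta$ is throughout a standard Gaussian random walk, independent of $X$. Under $P_\infty$, let $X$ be a random walk from $0$ with i.i.d.\ $N(0,2(1-\rho))$ increments. Under $P_q$, let $X$ follow this law up to time $q$, and let
\[
X_t=X_q-Z_0+Z_{t-q},\qquad t\ge q,
\]
where $Z$ is an independent stationary Gaussian AR(1) process with mean $0$, variance $1$ and coefficient $\rho$. This is a case of (\ref{Change}).

\begin{theorem}\label{ThLower}
Let $\rho\in(-1,1)$ be fixed, or let $\rho=\rho_T\in[0,1)$ satisfy $T(1-\rho_T)\to\infty$. Let $\tau_T$ be any stopping times, possibly randomised, with $P_\infty(\tau_T\le T)\le\alpha$. For every $\varepsilon\in(0,1)$ there are change-points $q=q_T\le T/2$ such that
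\[
P_q\bigl(\tau_T>q+(1-\varepsilon)d_T(\rho)\bigm|\tau_T>q\bigr)\to1,\qquad T\to\infty .
\]
\end{theorem}

\begin{proof}
Put $n=\lfloor(1-\varepsilon)d_T(\rho)\rfloor$. There are at least $T/(2n)$ multiples $q$ of $n$ in $[0,T/2]$, and the intervals $(q,q+n]$ are disjoint. So one of them satisfies
\[
P_\infty(q<\tau_T\le q+n)\le2n/T .
\]
Under $P_\infty$, adjoin an independent standard normal $Z_0$ and put $Z_i=Z_0+X_{q+i}-X_q$. The likelihood ratio of $P_q$ with respect to $P_\infty$, for $Z_0$ and the observations up to time $q+n$, is then the variable $L_n$ of Lemma~\ref{LemLR}. Under $P_q$, $\log L_n$ has mean $nI(\rho)\le(1-\varepsilon)\log\Lambda_T$ and variance $O(\log\Lambda_T)$. By Chebyshev's inequality and (\ref{Short}),
\[
P_q(q<\tau_T\le q+n)\le\Lambda_T^{1-\varepsilon/2}\,\frac{2n}T+P_q\bigl(L_n>\Lambda_T^{1-\varepsilon/2}\bigr)\to0 .
\]
Since $P_q(\tau_T>q)=P_\infty(\tau_T>q)\ge1-\alpha$, the assertion follows.
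\end{proof}

The two bounds identify the minimax delay. Fix $\eta\in(0,1-\alpha)$. Let $D_T(\rho)$ be the infimum of all $d$ for which some stopping time $\tau$ has the following two properties. First, $P(\tau\le T)\le\alpha$ for every random walk with i.i.d.\ increments. Second, $P(\tau>q+d)\le\eta$ for every model (\ref{Change}) with $q\le T/2$ and $Z\in\calS(\rho)$.

\begin{corollary}\label{CorMinimax}
If $\rho_T\in[0,1)$ and $T(1-\rho_T)\to\infty$, then
\[
D_T(\rho_T)\sim\frac{2\log(T(1-\rho_T))}{\log(2/(1+\rho_T))},\qquad T\to\infty .
\]
The charts $S_T$ and $\wh S_T$ with $k_0=1$ attain this delay simultaneously for all such sequences $\rho_T$.
\end{corollary}

\begin{proof}
Theorems~\ref{ThLevel} and~\ref{ThUpper} give the upper bound. By Theorem~\ref{ThLower}, any stopping time with the first property has, for a suitable $q$,
\[
P_q\bigl(\tau>q+(1-\varepsilon)d_T(\rho_T)\bigr)\ge1-\alpha-o(1)>\eta
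\]
for large $T$. The process $Z$ of that theorem belongs to $\calS(\rho_T)$.
\end{proof}

\begin{remark}
The condition $T(1-\rho_T)\to\infty$ marks the range in which reliable detection is possible. If $T(1-\rho_T)$ stays bounded, then by Lemma~\ref{LemLR} the Kullback-Leibler divergence of $P_q$ from $P_\infty$ up to time $T$ stays bounded as well. The probabilities of a false alarm and of a missed change then cannot both tend to zero.
\end{remark}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Bai, Y., Wu, X. and \"Ozg\"ur, A. (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inform. Theory} 69, 2059--2073.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{Proc. 22nd Conference on Learning Theory}.
\item Bercu, B. (2001). On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. \emph{Bernoulli} 7, 299--316.
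\item Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
\item Breitung, J. and Gouri\'eroux, C. (1997). Rank tests for unit roots. \emph{J. Econometrics} 81, 7--27.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item Dickey, D. A. and Fuller, W. A. (1979). Distribution of the estimators for autoregressive time series with a unit root. \emph{J. Amer. Statist. Assoc.} 74, 427--431.
\item Dou, B., Gavioli-Akilagun, S., Tiwari, S. and Yao, Q. (2026). Pairs trading: a change point perspective. arXiv:2612.35567.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
\item Granger, C. W. J. and Hallman, J. (1991). Nonlinear transformations of integrated time series. \emph{J. Time Ser. Anal.} 12, 207--224.
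\item Hallin, M., van den Akker, R. and Werker, B. J. M. (2011). A class of simple distribution-free rank-based unit root tests. \emph{J. Econometrics} 163, 200--214.
\item Johnson, O. (2004). A conditional entropy power inequality for dependent variables. \emph{IEEE Trans. Inform. Theory} 50, 1581--1583.
\item Kuelbs, J. and Philipp, W. (1980). Almost sure invariance principles for partial sums of mixing $B$-valued random variables. \emph{Ann. Probab.} 8, 1003--1036.
\item Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.
\item Madiman, M., Melbourne, J. and Roberto, C. (2025). A quantitative entropy power inequality for dependent random vectors. arXiv:2512.19002.
\item Pergamenchtchikov, S. and Tartakovsky, A. G. (2018). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. \emph{Stat. Inference Stoch. Process.} 21, 217--259.
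\item Rioul, O. (2017). Optimal transportation to the entropy-power inequality. arXiv:1701.08534.
\item Steland, A. (2007a). Weighted Dickey-Fuller processes for detecting stationarity. \emph{J. Statist. Plann. Inference} 137, 4011--4030. arXiv:1001.1833.
\item Steland, A. (2007b). Monitoring procedures to detect unit roots and stationarity. \emph{Econometric Theory} 23, 1108--1135.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Zhou, B., van den Akker, R. and Werker, B. J. M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. \emph{Ann. Statist.} 47, 2601--2638.
\end{list}

\end{document}
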